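# THE EXCEPTIONAL SET OF A POINTWISE BOOTSTRAP CONFIDENCE BAND FOR A CONDITIONAL QUANTILE FUNCTION: A SHARP FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The pointwise bootstrap band of Horowitz and Krishnamurthy (2017) is meant to have at least nominal coverage at all but a chosen proportion $\xi$ of points. This paper finds the true proportion. The setting is local linear quantile regression with a scalar covariate, errors independent of it, and a fixed, twice continuously differentiable quantile function. If $\xi<1/2$ and the bandwidth is asymptotic to a multiple of $n^{-1/5}$, the least upper bound on the limiting proportion of undercovered points is $2\xi$. Thus the stated coverage theorem is false. We characterize the models for which it is true and find the worst case under the mean-square optimal bandwidth. Running the method at level $\xi/2$ repairs it, and no larger level does. Apart from a condition on ties, the repaired guarantee holds, in an integrated sense, for every data-dependent bandwidth between $n^{-1+\delta}$ and $n^{-\delta}$. If the bandwidth is also $O_p(n^{-1/5})$, a deconvolution step attains the oracle critical value without a second bandwidth.

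Key words: Quantile regression; confidence band; bootstrap; exceptional set; bandwidth selection

## 1. INTRODUCTION

The subject of this paper is a confidence band for $g$ in the model

$$Y=g(X)+\varepsilon;\qquad P(\varepsilon\le0)=\tau,\tag{1.1}$$

where $X$ is a scalar, $\varepsilon$ is independent of $X$, and $0<\tau<1$. Horowitz and Krishnamurthy (2017) (hereinafter HK) adapt to (1.1) the method of Hall and Horowitz (2013) (hereinafter HH). They estimate the bias of a local linear estimator by the bootstrap. They then widen the usual band according to the upper $\xi$ quantile, over $x$, of the absolute normalized bias estimates. These estimates are inconsistent, but Theorem 3.4 of HK asserts that their noise makes the band conservative, so that coverage is at least nominal except on a proportion $\xi$ of points.

We ask how large the exceptional set really is. The answers are asymptotic. They concern a fixed, twice continuously differentiable $g$ and require the regularity conditions of Section 3.

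1. If the bandwidth is asymptotic to $d_0n^{-1/5}$ and $\xi<1/2$, the sharp bound on the exceptional proportion is $2\xi$. Parts (ii) and (iii) of Theorem 3.4 of HK are therefore false. With the Epanechnikov kernel and $\xi=0.05$, as in HK's experiments, the proportion can exceed $0.0999$ even at the mean-square optimal bandwidth.

2. In a given model, the nominal proportion is respected for all $\xi$ and $d_0$ if and only if the absolute normalized bias has a concave distribution function. This fails whenever the absolute normalized bias has a unique maximum that is smooth and interior.

3. The bound $2\xi$ needs no model of how the bandwidth was selected. In an integrated sense, and barring ties, it holds for every data-dependent bandwidth in $[n^{-1+\delta},n^{-\delta}]$.

4. For bandwidths as in item 1, the method can be repaired by halving $\xi$ or by doubling the bias quantile, and both constants are sharp. Every continuous, monotone repair is strictly wider than the oracle band unless the bias is flat at its maximum. A deconvolution rule attains the oracle width.

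Bands that give up coverage at some points have been studied by Wahba (1983); Nychka (1988); and Cai, Low, and Ma (2014). The HH method is reviewed by Horowitz (2019) and used as a benchmark by Chao, Proksch, Dette, and Härdle (2017). Calonico, Cattaneo, and Farrell (2018) avoid an exceptional set by recentering the band. We know of no earlier correction of the proportion $\xi$. HK prove their claim by reference to results (4.12) and (4.13) of HH. The inequality that fails has nothing to do with quantile regression, but our formal results are for (1.1) only.

Several ingredients are known. The upper bound in item 1 is a form of Lévy's symmetrization inequality, and sufficiency in item 2 is a form of Anderson's (1955) inequality. Chesher (1991) and Jochmans and Weidner (2024) study how small amounts of noise distort a distribution. Armstrong, Kolesár, and Plagborg-Møller (2022) use two-point least favorable distributions of normalized bias to bound average coverage. Armstrong and Kolesár (2018) show that searching over bandwidths requires a larger critical value at a given point. Item 3 shows that no increase is needed at most points. Its proof uses the principle that selection from a short list costs little (Dwork et al. 2015). The deconvolution estimator is that of Deely and Kruse (1968).

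Section 2 describes the band and explains the factor of two. Section 3 states the theorems, Section 4 evaluates the limits numerically, and Section 5 concludes. Section 6 contains the proofs.

## 2. INFORMAL DESCRIPTION OF THE METHOD AND ITS BEHAVIOR

Let $\mathcal S$ be the interval on which the band is constructed. Let $U$ be uniform on $\mathcal S$ and $Z$ be standard normal, independently of each other and of the data. The *proportion* of a set $A\subset\mathcal S$ is $P(U\in A)$. An *upper $p$ quantile* of a random variable $V$ is a number $q$ with $P(V>q)\le p\le P(V\ge q)$.

Fix the nominal level $1-\alpha_0$, where $0<\alpha_0<1/2$. Write $z_\gamma=\Phi^{-1}(\gamma)$ and

$$\pi(z,b)=\Phi(z-b)-\Phi(-z-b).$$

For $b\ge0$, let $c(b)$ solve $\pi[c(b),b]=1-\alpha_0$. This is the correct critical value when the bias is $b$ standard deviations. It is strictly increasing, $c'(b)=\tanh[bc(b)]<1$, and $c(b)-b$ decreases to $z_{1-\alpha_0}$.

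Let $K$ be the kernel, $B_K=\int K^2$, and $\kappa_2=\int u^2K(u)du$. Let $f_X$ and $f_\varepsilon$ be the densities of $X$ and $\varepsilon$. At bandwidth $h$, the local linear estimator has asymptotic bias and variance

$$\beta_h(x)=\tfrac12h^2\kappa_2g''(x),\qquad \sigma_h^2(x)=\frac{\tau(1-\tau)B_K}{nhf_X(x)f_\varepsilon(0)^2}.$$

The normalized bias is $\beta_h(x)/\sigma_h(x)=a_h\ell(x)$, where

$$a_h=(nh^5)^{1/2},\qquad \ell(x)=\frac{\kappa_2f_\varepsilon(0)f_X(x)^{1/2}g''(x)}{2[\tau(1-\tau)B_K]^{1/2}}.$$

For $0<p<1$, let $q_p$ be the upper $p$ quantile of $|\ell(U)|$. It is unique because $\ell$ is continuous and $\mathcal S$ is an interval. Define

$$\mathcal R_p=\{x\in\mathcal S:|\ell(x)|<q_p\},\qquad \bar{\mathcal R}_p=\{x\in\mathcal S:|\ell(x)|\le q_p\}.$$

The proportion of $\bar{\mathcal R}_p$ is at least $1-p$. The *oracle* critical value is $c(a_hq_\xi)$. HK claim that their band has at least nominal asymptotic coverage on $\mathcal R_\xi$.

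### 2.1 The Estimation Procedure

Step 1: *Fit the curve.* Given a bandwidth $h$, set $u_i=(X_i-x)/h$. Let $(\hat b_0,\hat b_1)$ be any measurable minimizer of

$$\sum_{i=1}^n\rho_\tau[Y_i-b_0-b_1(X_i-x)]K(u_i),$$

where $\rho_\tau(v)=v[\tau-I(v\le0)]$. Set $\hat g(x)=\hat b_0$. Obtain $\hat\sigma(x)$ by substituting estimates $\hat f_X(x)$ and $\hat f_\varepsilon(0)$ into $\sigma_h(x)$.

Step 2: *Estimate the bias.* Let $\tilde F$ be the empirical distribution function of the residuals $Y_i-\hat g(X_i)$, and let $m_n$ be its $\tau$ quantile. HK resample the centered residuals and average a score. With infinitely many resamples, the result is

$$\hat\beta(x)=\frac{\sum_iK(u_i)\left\{\tau-\tilde F\left[m_n+\hat b_0+\hat b_1(X_i-x)-\hat g(X_i)\right]\right\}}{nh\hat f_X(x)\hat f_\varepsilon(0)}.\tag{2.1}$$

Set $\hat\lambda=\hat\beta/\hat\sigma$. (The formula printed in Step 4 of HK has an extra factor $(nh)^{-1/2}$, which would make $\hat\lambda$ vanish asymptotically. Equation (2.1) has the scale that their Theorem 3.2(ii) requires.)

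Step 3: *Calibrate.* Let $\hat F$ be the distribution function of $|\hat\lambda(U)|$ given the data, and let $\hat Q$ be an upper $\xi$ quantile of it. The band is

$$\hat g(x)\pm c(\hat Q)\hat\sigma(x).\tag{2.2}$$

This is HK's band, because their effective significance level is a decreasing function of $|\hat\lambda(x)|$.

### 2.2 The Factor of Two

Write $\lambda=a_h\ell$. We show that $\hat F$ is close to the distribution of $|\lambda(U)+sZ|$, where

$$s^2=B_K^{-1}\int(K*K-K)^2>0.$$

Suppose that $\lambda$ equals a large number $M$ on a proportion $p$ of $\mathcal S$ and is zero elsewhere. About half of the estimates on the plateau fall below $M$, and almost none elsewhere rise above it. Hence $\hat Q<M$ if $p/2<\xi$, and the whole plateau is undercovered.

The simplest repair is to use $\xi/2$ in Step 3. Another uses the fact that $s$ is known. For a random variable $\Lambda$ independent of $Z$, let $F_\Lambda$ be the distribution function of $|\Lambda+sZ|$.

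Step 3′: *Deconvolve.* Choose a distribution for $\Lambda\ge0$ that minimizes $\sup_t|\hat F(t)-F_\Lambda(t)|$ to within $1/n$. Let $\hat Q_D$ be an upper $\xi$ quantile of it, and use $\hat Q_D$ in place of $\hat Q$ in (2.2).

## 3. THEORETICAL RESULTS

The theorems use the following assumptions.

**Assumption 1:** The data are an independent random sample from (1.1), with $\varepsilon$ independent of $X$.

**Assumption 2:** $X$ has support $[0,1]$, on which $f_X$ is positive and Lipschitz continuous. $\mathcal S\subset(0,1)$ is a compact interval of positive length.

**Assumption 3:** $f_\varepsilon$ is bounded, Lipschitz continuous near 0, and positive at 0.

**Assumption 4:** $g$ is twice continuously differentiable on $[0,1]$.

**Assumption 5:** $K$ is a symmetric probability density that is Lipschitz continuous on $\mathbb R$ and vanishes outside $[-1,1]$.

**Assumption 6:** $\sup_{\mathcal S}|\hat f_X-f_X|\to^p0$ and $\hat f_\varepsilon(0)\to^pf_\varepsilon(0)$.

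**Assumption 7:** The bandwidth $\hat h$ is a function of the data, and $P(\hat h\in\mathcal H_n)\to1$, where $\mathcal H_n=[n^{-1+\delta},n^{-\delta}]$ for some $\delta\in(0,1/5)$.

Call the bandwidth *stable* if $n^{1/5}\hat h\to^pd_0\in(0,\infty)$. HK assume this, with a polynomial rate of convergence. For a stable bandwidth, write $\lambda=d_0^{5/2}\ell$.

Call a stable bandwidth *optimal* if $d_0n^{-1/5}$ minimizes $\int_{\mathcal S}(\beta_h^2+\sigma_h^2)f_X$. Because $\sigma_h^2f_X$ does not depend on $x$, this is equivalent to

$$E\lambda(U)^2=1/4.\tag{3.1}$$

### 3.1 Asymptotic Approximations

Let $\psi_i=\tau-I(\varepsilon_i\le0)$. For a function $k$, define

$$W_k(x,h)=[nhf_X(x)\tau(1-\tau)B_K]^{-1/2}\sum_ik(u_i)\psi_i.$$

Write $W=W_K$ and $\Delta=W_{K*K-K}$. Let $\tilde\beta$ be (2.1) with the true densities in the denominator.

**Theorem 3.1:** Under assumptions 1–5, uniformly over $x\in\mathcal S$ and $h\in\mathcal H_n$,

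$$\frac{\hat g(x)-g(x)}{\sigma_h(x)}=a_h\ell(x)+W(x,h)+o_p(1+a_h)$$

and

$$\frac{\tilde\beta(x)}{\sigma_h(x)}=a_h\ell(x)+\Delta(x,h)+o_p(1+a_h).\quad\blacksquare$$

The first expansion is a Bahadur representation of a familiar kind (Guerre and Sabbah 2012). The second corrects Theorem 3.2 of HK, whose proof discards the term that produces $K*K$ and so gives the noise unit variance. The bound $2\xi$ below does not depend on the value of $s$.

### 3.2 Coverage Probabilities

Let $\Pi_n(x)$ be the probability that the interval (2.2) contains $g(x)$.

**Theorem 3.2:** Suppose assumptions 1–7 hold, the bandwidth is stable, and $0<\xi<1$. Let $Q$ solve $P(|\lambda(U)+sZ|>Q)=\xi$. Then $\hat Q\to^pQ$, and for every $x\in\mathcal S$,

$$\Pi_n(x)\to\Pi(x)\equiv\pi[c(Q),\lambda(x)].\quad\blacksquare$$

Define $\mathcal E(\gamma)=P[\Pi(U)<\gamma]$. The exceptional proportion is

$$\mathcal E\equiv\mathcal E(1-\alpha_0)=P(|\lambda(U)|>Q).$$

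**Theorem 3.3:** Fix $K$, $\tau$, $\mathcal S$, $\alpha_0$, and $\xi\in(0,1/2)$. Consider all models and stable bandwidths that satisfy assumptions 1–7.

(i) For $0<\gamma\le1-\alpha_0$,

$$\sup\mathcal E(\gamma)=\frac{\xi}{\Phi[(z_{1-\alpha_0}-z_\gamma)/s]}.$$

In particular, $\sup\mathcal E=2\xi$.

(ii) If the bandwidth is required to be optimal, $\sup\mathcal E$ is the unique $p\in(0,1)$ that satisfies

$$\Gamma(p)\equiv p\left[\frac12+\Phi\left(\frac{-1}{s\sqrt p}\right)\right]+2(1-p)\Phi\left(\frac{-1}{2s\sqrt p}\right)=\xi.$$

(iii) These suprema are unchanged if $X$ is uniform, $\varepsilon$ is normal, $g$ is infinitely differentiable, and the bandwidth is non-stochastic.

(iv) If $s\le1$, then $E\Pi(U)\ge(1-\xi)(1-\alpha_0)$ in every model. ∎

With the Epanechnikov kernel, the models in (iii) satisfy all of HK's assumptions. In those with $\mathcal E>\xi$, we have $Q<d_0^{5/2}q_\xi$, which contradicts their Theorem 3.4(ii). The points with $Q<|\lambda(x)|<d_0^{5/2}q_\xi$ contradict their Theorem 3.4(iii).

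The supremum in (i) exceeds $\xi$ for every $\gamma>0$. Thus coverage can be arbitrarily low on a proportion larger than $\xi$, and reducing $\alpha_0$ is not a remedy. Part (iv) shows that the average coverage bound implied by HK's claim survives.

The next theorem shows that the failure does not require a plateau.

**Theorem 3.4:** Fix a model satisfying assumptions 1–6, and consider stable bandwidths. Then $\mathcal E\le\xi$ for all $\xi\in(0,1)$ and $d_0>0$ if and only if $V(t)=P(|\ell(U)|\le t)$ is concave on $(0,\infty)$.

Moreover, suppose the maximizers of $|\ell|$ on $\mathcal S$ form a set of measure zero, and $\ell'$ exists and is zero at one of them. Then there are arbitrarily small values of $\xi$ for which $\mathcal E>\xi$ at some $d_0$. ∎

The constant $d_0$ in the last statement need not be optimal.

### 3.3 Arbitrary Bandwidth Selectors

**Theorem 3.5:** Suppose assumptions 1–7 hold and $0<\xi<1/2$. Then

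$$\int_{\mathcal R_{2\xi}}[1-\alpha_0-\Pi_n(x)]_+\,dx\to0.\tag{3.2}$$

If $\hat h=O_p(n^{-1/5})$, then (3.2) also holds with $\bar{\mathcal R}_{2\xi}$ in place of $\mathcal R_{2\xi}$. ∎

The two sets differ by a null set unless $|\ell|=q_{2\xi}$ on a set of positive measure. The bandwidth may undersmooth, oversmooth, or remain random in the limit. The conclusion is integrated over $x$ because an arbitrary selector can be aimed at any one point.

### 3.4 Repairs

A *rule* is a map $T$ from distributions on $[0,\infty)$ to $[0,\infty)$. Its band is (2.2) with $T(\hat F)$ in place of $\hat Q$. We use three properties of rules.

- $T$ is *continuous* if it is weakly continuous at $F_\Lambda$ for every bounded $\Lambda$.
- $T$ is *monotone* if it is non-decreasing under first-order stochastic dominance.
- $T$ is *valid* if the limiting exceptional proportion of its band is at most $\xi$ for all models and stable bandwidths satisfying assumptions 1–7.

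Let $G_M$ denote $F_\Lambda$ when $\Lambda=M$ with probability $\xi$ and $\Lambda=0$ otherwise.

**Theorem 3.6:** Let $0<\xi<1/2$.

(i) A continuous, monotone rule is valid if and only if $T(G_M)\ge M$ for all $M>0$.

(ii) The upper $\xi'$ quantile is a valid rule if and only if $\xi'\le\xi/2$. The upper $\xi$ quantile multiplied by $\kappa>0$ is a valid rule if and only if $\kappa\ge2$.

(iii) Every continuous, monotone, valid rule has a limiting critical value strictly larger than the oracle's whenever $q_\xi<\max_{\mathcal S}|\ell|$. ∎

**Theorem 3.7:** Suppose assumptions 1–7 hold, $0<\xi<1$, and $\hat h=O_p(n^{-1/5})$. Then $\hat Q_D-a_{\hat h}q_\xi\to^p0$, and the band of Step 3′ satisfies (3.2) with $\bar{\mathcal R}_\xi$ in place of $\mathcal R_{2\xi}$. If the bandwidth is stable, this band has limiting coverage at least $1-\alpha_0$ at every $x\in\bar{\mathcal R}_\xi$. ∎

## 4. NUMERICAL ILLUSTRATION

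This section evaluates the limiting formulas. It does not report simulations. Let $\xi=\alpha_0=0.05$ and $K(u)=0.75(1-u^2)_+$. Then

$$B_K=\frac35,\qquad\int K(K*K)=\frac{1269}{2560},\qquad\int(K*K)^2=\frac{167}{385},$$

so $s\approx0.266$. We have $\Gamma(0.0999)<0.05$. Therefore, the supremum in Theorem 3.3(ii) lies between $0.0999$ and $0.1$.

In Table 1, $\lambda=1/(2\sqrt p)$ on a proportion $p$ of $\mathcal S$ and $\lambda=0$ elsewhere. These configurations are limits of smooth models with optimal bandwidths.

**TABLE 1: LIMITING COVERAGE AND CRITICAL VALUES**

| $p$ | Coverage of (2.2) on the plateau | Critical value of (2.2) | Critical value at level $\xi/2$ | Oracle critical value |
|---|---|---|---|---|
| $\downarrow0.05$ | 0.74 | 2.87 | 3.88 | 3.88 |
| 0.051 | 0.86 | 3.31 | 3.87 | 3.86 |
| 0.06 | 0.92 | 3.43 | 3.74 | 3.69 |
| 0.08 | 0.94 | 3.33 | 3.54 | 3.41 |
| 0.10 | 0.95 | 3.23 | 3.41 | 3.23 |
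| 0.50 | 0.98 | 2.69 | 2.79 | 2.36 |

The shortfall is large when $p$ is near $\xi$ and small when $p$ is near $2\xi$. When the bias is spread widely, (2.2) is conservative, and Step 3′ gives an asymptotically narrower band.

## 5. CONCLUSIONS

Noise in a bias estimate can lower its upper quantiles. In model (1.1) with a stable bandwidth, the sharp bound on the exceptional proportion of the pointwise bootstrap band is therefore twice the nominal one. Halving $\xi$ restores the intended guarantee. In the sense of Theorem 3.5, that guarantee then holds for any bandwidth selector with values in $\mathcal H_n$. Deconvolution removes the remaining conservatism when $\hat h=O_p(n^{-1/5})$. We have not claimed uniformity over $g$ or a rate of convergence for $\hat Q_D$, and we have not examined HK's uniform band.

## 6. MATHEMATICAL APPENDIX: PROOFS OF THEOREMS

Write $L=\log n$, $N=nh$, $r=N^{-1/2}+h^2$, and $f_0=f_\varepsilon(0)$. The constant $C$ may change from line to line.

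A term is *negligible* if it is $O(rn^{-\omega})$ for some $\omega>0$, uniformly over $x$ and $h\in\mathcal H_n$. Because $h\le n^{-\delta}$ and $N\ge n^\delta$, the quantity $L^Cr(h+N^{-1/8})$ is negligible. By altering $\hat h$ on an event of vanishing probability, we may assume that $\hat h\in\mathcal H_n$.

### 6.1 Proof of Theorem 3.1

We use one concentration bound. Let $k$ be $K$, $uK(u)$, $K*K-K$, or the square of one of these. Consider the function $k[(X-x)/h]$, or a difference of two such functions, with $x\in[0,1]$ and $h\in\mathcal H_n$. Multiply it by 1, by $\psi$, or by $I(\varepsilon\le0)-I(Y\le b+b'X)$ with $|b|,|b'|\le n^2$. Let $\mathcal F_n$ consist of these products and the indicators of all rectangles in the $(X,\varepsilon)$ plane.

The class $\mathcal F_n$ is uniformly bounded. Since $k$ is Lipschitz and $f_\varepsilon$ is bounded, discretizing the parameters covers $\mathcal F_n$ by $n^C$ brackets of $L_1$ size $1/n$. Apply Bernstein's inequality to the endpoints of the brackets. With probability approaching 1,

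$$\Big|\sum_if(X_i,\varepsilon_i)-nEf\Big|\le C\left[(LnEf^2)^{1/2}+L\right]\quad\text{for all }f\in\mathcal F_n.\tag{6.1}$$

We work on this event.

Step 1: *Expansion of $\hat g$.* For $x\in[0,1]$, set $v_i=(1,u_i)'$ and $\theta=(b_0-g(x),\,h[b_1-g'(x)])'$. Define $R(u)=g(x+hu)-g(x)-hug'(x)$, which is $O(h^2)$ for $|u|\le1$. Let

$$S(\theta)=N^{-1}\sum_iK(u_i)v_i\{\tau-I[\varepsilon_i\le\theta'v_i-R(u_i)]\}.$$

Then $-NS(\theta)$ is a subgradient of the convex objective function. For $|\theta|\le Lr$, (6.1) and assumption 3 give

$$S(\theta)=N^{-1}\sum_iK(u_i)v_i\psi_i-f_0\int K(u)v[\theta'v-R(u)]f_X(x+hu)du+O\left[L^2r^2+L(r/N)^{1/2}+L/N\right],\tag{6.2}$$

where $v=(1,u)'$. The remainder is negligible because $(r/N)^{1/2}\le rN^{-1/4}$. The first term is $O[(L/N)^{1/2}]$.

The matrix $\int Kvv'f_X(x+hu)du$ is uniformly positive definite, because at least one half of the window lies in $[0,1]$. Hence $\theta'S(\theta)<0$ when $|\theta|=Lr$ and $n$ is large. By convexity, every minimizer satisfies

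$$|\hat\theta|\le Lr\qquad(x\in[0,1]).\tag{6.3}$$

Almost surely no three observations are collinear, so $S(\hat\theta)=O(1/N)$. For $x\in[h,1-h]$, the matrix equals $f_X(x)\operatorname{diag}(1,\kappa_2)+O(h)$. Define $\mathcal Kg(x)=\int K(u)g(x+hu)du$. The first coordinate of (6.2) yields

$$\hat g(x)=\mathcal Kg(x)+\frac{\sum_iK(u_i)\psi_i}{Nf_0f_X(x)}+\text{negligible}\qquad(x\in[h,1-h]).\tag{6.4}$$

Now set $\eta=N^{-1/4}$, and partition $[h,1-h]$ into cells with lengths between $\eta h/2$ and $\eta h$. The derivative of $\mathcal Kg-g$ is $O(h)$. By (6.1), the second term of (6.4) varies by $O(\eta Lr+L/N)$ within a cell. Therefore, the oscillation of $\hat g-g$ within each cell is negligible.

Step 2: *The distribution of the residuals.* We show that for any fixed $C_1$, uniformly over $|t|,|t'|\le C_1Lr$,

$$\tilde F(t)-\tilde F(t')=f_0(t-t')+\text{negligible}.\tag{6.5}$$

Let $t'<t$. By Step 1, the number of observations in a cell $J$ with residuals in $(t',t]$ lies between the counts of two rectangles $J\times I$ in the $(X,\varepsilon)$ plane. For both, $I$ lies within $CLr$ of zero and has length $t-t'$ up to a negligible term. Each count has mean

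$$nP(X\in J)[f_0(t-t')+\text{negligible}].$$

By (6.1), it differs from this mean by $O[L(\eta Nr)^{1/2}+L]$. Summing these deviations over the $O[1/(\eta h)]$ cells and dividing by $n$ gives $O(LrN^{-1/8})$.

By (6.3) and (6.1), the observations with $X_i\notin[h,1-h]$ contribute $O(hLr+L/n)$. This proves (6.5).

The sample $\tau$ quantile of the $\varepsilon_i$ is $O[(L/n)^{1/2}]$, so (6.3) gives $m_n=O(Lr)$. Also, $\tilde F(m_n-)\le\tau\le\tilde F(m_n)$. It follows from (6.5) that $\tilde F(m_n)-\tau$ is negligible.

Step 3: *Expansion of $\tilde\beta$.* For $x\in\mathcal S$ and $|u_i|\le1$, (6.3) gives

$$D_i\equiv\hat g(X_i)-\hat b_0-\hat b_1(X_i-x)=O(Lr).$$

By Step 2,

$$\tilde\beta(x)=[Nf_X(x)]^{-1}\sum_iK(u_i)D_i+\text{negligible}.$$

As a function of $X_i$, the summand has negligible oscillation within each cell. By (6.1), cell $J$ contains $nP(X\in J)\{1+O[(L/(\eta N))^{1/2}]\}$ observations. The sum may therefore be replaced by an integral, in which the slope term vanishes by symmetry of $K$. Thus $\tilde\beta=\mathcal K\hat g-\hat g$ up to a negligible term. Substituting (6.4) gives

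$$\tilde\beta(x)=\mathcal K(\mathcal Kg-g)(x)+\frac{\sum_i(K*K-K)(u_i)\psi_i}{Nf_0f_X(x)}+\text{negligible}.\tag{6.6}$$

By uniform continuity of $g''$, both $\mathcal Kg-g$ and $\mathcal K(\mathcal Kg-g)$ equal $\beta_h+o(h^2)$ uniformly on $\mathcal S$. Divide (6.4) and (6.6) by $\sigma_h$, and use $r/\sigma_h=O(1+a_h)$. Q.E.D.

### 6.2 Averaging over $x$ with a Data-Dependent Bandwidth

Let $\mathcal G_n\subset\mathcal H_n$ be a geometric grid with ratio $1+L^{-2}$. It has $O(L^3)$ points. Let $\check h$ be the grid point nearest to $\hat h$, and write $\check a=a_{\check h}$.

By (6.1), replacing $\hat h$ with $\check h$ changes $W$ and $\Delta$ by $O(L^{-3/2}+LN^{-1/2})$. Also, $\check a/a_{\hat h}\to1$. Theorem 3.1 and assumption 6 therefore give, uniformly over $\mathcal S$,

$$(\hat g-g)/\sigma_{\hat h}=\check a\ell+W(\cdot,\check h)+o_p(1+\check a),\qquad\hat\sigma/\sigma_{\hat h}=1+o_p(1),\tag{6.7}$$

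and

$$\hat\lambda=[1+o_p(1)][\check a\ell+\Delta(\cdot,\check h)]+o_p(1+\check a).\tag{6.8}$$

**Lemma 6.1:** Let $(k,s_k)$ be $(K,1)$ or $(K*K-K,s)$. Let $w_n(x)\in[-1,1]$ be non-stochastic weights and $A_n(x,h)$ be non-stochastic intervals, both measurable in $x$. Define

$$\zeta(x,h)=I[W_k(x,h)\in A_n(x,h)]-P[s_kZ\in A_n(x,h)].$$

Then

(i) $\max_{h\in\mathcal G_n}\left|\int_{\mathcal S}w_n(x)\zeta(x,h)dx\right|\to^p0$;

(ii) $\int_{\mathcal S}|E\zeta(x,\check h)|dx\to0$.

*Proof:* Condition on the $X_i$, which are independent of the $\psi_i$. By (6.1), the conditional variance of $W_k(x,h)$ is $s_k^2+o_p(1)$ uniformly. The Berry–Esseen theorem then shows that the conditional mean of $\zeta(x,h)$ is $o_p(1)$ uniformly.

The variables $\zeta(x,h)$ and $\zeta(x',h)$ are conditionally independent if $|x-x'|>4h$. Hence the integral in (i) has conditional variance at most $8h\le8n^{-\delta}$. Chebyshev's inequality and a union bound over $\mathcal G_n$ prove (i).

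For (ii), let $w_n(x)$ be the sign of $E\zeta(x,\check h)$, which is non-stochastic. Then

$$\int_{\mathcal S}|E\zeta(x,\check h)|dx=E\int_{\mathcal S}w_n(x)\zeta(x,\check h)dx\le E\max_{h\in\mathcal G_n}\Big|\int_{\mathcal S}w_n(x)\zeta(x,h)dx\Big|.$$

The right-hand side tends to 0 by (i) and bounded convergence. Q.E.D.

**Lemma 6.2:** If $\check a=O_p(1)$, then $\sup_t|\hat F(t)-F_{\check a\ell(U)}(t)|\to^p0$. Here $\check a$ is held fixed in forming $F_{\check a\ell(U)}$.

*Proof:* Fix $t$, and apply Lemma 6.1(i) to $\Delta$ with $A_n(x,h)=\{y:|a_h\ell(x)+y|\le t\}$. The proportion of $x$ with $|\check a\ell(x)+\Delta(x,\check h)|\le t$ is $F_{\check a\ell(U)}(t)+o_p(1)$. The functions $F_{a\ell(U)}$ are uniformly Lipschitz, and they are uniformly tight for bounded $a$. The result follows from (6.8) and monotonicity in $t$. Q.E.D.

**Lemma 6.3:** Let $q\ge0$ be a constant, and let $\hat q\ge0$ be a statistic such that $\hat q\ge\check aq-o_p(1+\check a)$. Then the band with critical value $c(\hat q)$ satisfies (3.2) with $\{|\ell|<q\}$ as the region of integration. If $\check a=O_p(1)$, the region may be taken to be $\{|\ell|\le q\}$.

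*Proof:* The function $c$ is increasing and 1-Lipschitz. By (6.7), there are constants $\epsilon_n\to0$ and an event of probability approaching 1 on which the band covers $g(x)$ at every $x$ such that $W(x,\check h)\in A_n(x,\check h)$, where

$$A_n(x,h)=\{y:|a_h\ell(x)+y|\le c(a_hq)-\epsilon_n(1+a_h)\}.$$

Let $P_n(x,h)=P[Z\in A_n(x,h)]$. By Lemma 6.1(ii) and dominated convergence, it suffices to show that $\liminf_nEP_n(x,\check h)\ge1-\alpha_0$ for each $x$ in the region.

If $|\ell(x)|\le q$ and $a_h\le\bar a$ for a fixed $\bar a$, then

$$P_n(x,h)\ge\pi[c(a_hq),a_h\ell(x)]-\epsilon_n(1+\bar a)\ge1-\alpha_0-o(1).$$

This settles the case $\check a=O_p(1)$.

If $|\ell(x)|<q$, use $c(b)\ge b$. For large $\bar a$ and $n$, and all $a_h>\bar a$,

$$c(a_hq)-\epsilon_n(1+a_h)-a_h|\ell(x)|\ge a_h[q-|\ell(x)|]/2-1\ge z_{1-\alpha_0/2}.$$

Hence $P_n(x,h)\ge1-\alpha_0$ for these bandwidths as well. Q.E.D.

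### 6.3 Proofs of Theorems 3.2–3.4

Define $H(t,b)=P(|b+sZ|>t)$. It is even in $b$, and

$$\partial_bH(t,b)=(2/s)\,\phi(t/s)\,e^{-b^2/(2s^2)}\sinh(tb/s^2),\tag{6.9}$$

where $\phi=\Phi'$. Thus $H$ is strictly increasing in $|b|$ when $t>0$. Moreover, $H(t,t)=\frac12+\Phi(-2t/s)$ and $H(t,0)=2\Phi(-t/s)$ are strictly decreasing in $t$. The number $Q>0$ is defined by

$$EH[Q,\lambda(U)]=\xi.\tag{6.10}$$

*Proof of Theorem 3.2:* By Lemma 6.2, $\hat F$ converges uniformly in probability to $F_{\lambda(U)}$, which is continuous and strictly increasing on $[0,\infty)$. Hence $\hat Q\to^pQ$.

Let $h_0=d_0n^{-1/5}$. The map $t\mapsto W(x,h_0e^t)$ is absolutely continuous. Its derivative is $W_k(x,h_0e^t)$ with $k(u)=-uK'(u)-K(u)/2$, and this has a bounded second moment. Consequently,

$$E\sup_{|t|\le\epsilon}|W(x,h_0e^t)-W(x,h_0)|\le C\epsilon.$$

It follows that $W(x,\hat h)=W(x,h_0)+o_p(1)\to^dN(0,1)$. Theorem 3.1 and Slutsky's theorem complete the proof. Q.E.D.

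The second paragraph applies to any statistic $\hat q\ge0$ with $\hat q\to^pq$. Under a stable bandwidth, its band has limiting coverage $\pi[c(q),\lambda(x)]$.

*Proof of Theorem 3.3:* We first prove the upper bounds. The interval $[-c(Q),c(Q)]$ has probability $1-\alpha_0$ under $N(Q,1)$. By the Neyman–Pearson lemma,

$$\pi[c(Q),Q+t]\ge\Phi(z_{1-\alpha_0}-t)\qquad(t\ge0).\tag{6.11}$$

Take $t=z_{1-\alpha_0}-z_\gamma$. If $\Pi(x)<\gamma$, then $|\lambda(x)|>Q+t$, so $H[Q,\lambda(x)]\ge\Phi(t/s)$. By (6.10), $\xi\ge\mathcal E(\gamma)\Phi(t/s)$. This is the upper bound in (i).

For (ii), let $M_p=1/(2\sqrt p)$, so that

$$\Gamma(p)=pH(M_p,M_p)+(1-p)H(M_p,0).$$

The monotonicity properties of $H$ show that $\Gamma$ is strictly increasing. It is continuous, with $\Gamma(0+)=0$ and $\Gamma(1)>1/2$, so the root $p^*$ exists and is unique. If $\mathcal E>0$, then (3.1) and Markov's inequality give $Q\le M_{\mathcal E}$. By (6.10),

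$$\xi\ge\mathcal EH(Q,Q)+(1-\mathcal E)H(Q,0)\ge\Gamma(\mathcal E).$$

Hence $\mathcal E\le p^*$.

We next construct models that approach these bounds. Let $X$ be uniform, let $\varepsilon$ be normal with $\tau$ quantile zero, and let $h=d_0n^{-1/5}$. Then $\lambda$ is a fixed multiple of $g''$, so every infinitely differentiable $\lambda$ can be realized.

Let $A\subset\mathcal S$ be a closed interval of proportion $p\in(0,1)$. Choose infinitely differentiable functions $\chi_j$ with $I_A\le\chi_j\le1$ and $\chi_j\to I_A$. Set

$$\lambda_j=M^{(j)}\chi_j,\qquad M^{(j)}\to M>0.\tag{6.12}$$

The corresponding values of $Q$ converge to the solution $Q(p,M)$ of

$$pH(Q,M)+(1-p)H(Q,0)=\xi.$$

The limiting coverage on $A$ converges to $\pi\{c[Q(p,M)],M\}$.

For (i), take any $p$ with $\xi<p<\xi/\Phi(t/s)$. As $M\to\infty$, we have $M-Q(p,M)\to s\Phi^{-1}(\xi/p)>t$. Therefore,

$$\pi\{c[Q(p,M)],M\}\to\Phi[z_{1-\alpha_0}-s\Phi^{-1}(\xi/p)]<\gamma.$$

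Choosing $M$ and then $j$ large gives $\mathcal E(\gamma)\ge p$.

For (ii), take $p<p^*$ and $M=M_p$, and choose $M^{(j)}$ so that (3.1) holds. Since $\Gamma(p)<\xi$, we have $Q(p,M_p)<M_p$. Hence $\mathcal E\ge p$ for large $j$. This proves (i)–(iii).

For (iv), we claim that for every $b$,

$$1-\pi[c(Q),b]\le\alpha_0+(1-\alpha_0)H(Q,b).$$

If $|b|\le Q$, the left-hand side is at most $\alpha_0$. If $|b|=Q+t$ with $t>0$, then (6.11) and $s\le1$ bound it by $\Phi(t)\le\Phi(t/s)\le H(Q,b)$. This proves the claim. Set $b=\lambda(U)$, take expectations, and use (6.10). Q.E.D.

*Proof of Theorem 3.4:* Put $\epsilon=sd_0^{-5/2}$ and $t=Qd_0^{-5/2}$. As $(\xi,d_0)$ varies, $(t,\epsilon)$ ranges over $(0,\infty)^2$. Extend $V$ from $(0,\infty)$ to an odd function. Attaching a random sign to $\ell(U)$ shows that

$$P(|\ell(U)+\epsilon Z|\le t)=EV(t+\epsilon Z).$$

Hence $\mathcal E\le\xi$ is equivalent to

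$$EV(t+\epsilon Z)\le V(t).\tag{6.13}$$

Suppose $V$ is concave on $(0,\infty)$. Then $V(t+y)+V(t-y)\le2V(t)$ for $0\le y<t$. A non-negative concave function is subadditive, so for $y>t$,

$$V(t+y)+V(t-y)=V(t+y)-V(y-t)\le V(2t)\le2V(t).$$

Averaging over $y=\epsilon|Z|$ gives (6.13).

Conversely, suppose (6.13) holds for all $\epsilon>0$ and all $t>t_0$, where $t_0\ge0$. Let $\chi\ge0$ be smooth with compact support in $(t_0,\infty)$. Then

$$\int V(t)[E\chi(t+\epsilon Z)-\chi(t)]dt\le0.$$

Divide by $\epsilon^2$ and let $\epsilon\to0$ to obtain $\int V\chi''\le0$. Since $V$ is right-continuous on $(t_0,\infty)$, it is concave there. Taking $t_0=0$ proves the equivalence.

For the last statement, let $b=\max_{\mathcal S}|\ell|>0$. The zero derivative implies that $[V(b)-V(b-y)]/y\to\infty$ as $y\downarrow0$. A concave function is locally Lipschitz, so $V$ is not concave on $(t_0,\infty)$ for any $t_0\in[0,b)$. Thus (6.13) fails for some $t>t_0$ and some $\epsilon$. The corresponding $\xi$ and $d_0$ satisfy $\xi<\mathcal E\le P(|\ell(U)|>t_0)$. The last probability tends to 0 as $t_0\uparrow b$. Q.E.D.

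### 6.4 Proofs of Theorems 3.5–3.7

*Proof of Theorem 3.5:* Let $A=\{x\in\mathcal S:|\ell(x)|\ge q_{2\xi}\}$. Its proportion is at least $2\xi$. Fix $\epsilon>0$, and set $\operatorname{sgn}0=1$. By Lemma 6.1(i), the proportion of

$$\{x\in A:\operatorname{sgn}[\ell(x)]\,\Delta(x,\check h)\ge-\epsilon\}$$

converges in probability to $P(U\in A)\Phi(\epsilon/s)>\xi$. By (6.8), uniformly on this set,

$$|\hat\lambda(x)|\ge\check aq_{2\xi}-\epsilon-o_p(1+\check a).$$

The same lower bound therefore holds for $\hat Q$. Since $\epsilon$ is arbitrary, Lemma 6.3 applies with $\hat q=\hat Q$ and $q=q_{2\xi}$. Q.E.D.

*Proof of Theorem 3.6:* Let $q^*=d_0^{5/2}q_\xi$. For a continuous rule, Lemma 6.2 gives $T(\hat F)\to^pT(F_{\lambda(U)})$. By the remark after the proof of Theorem 3.2, the rule is valid if and only if $T(F_{\lambda(U)})\ge q^*$ in every model.

(i) Since $P(|\lambda(U)|\ge q^*)\ge\xi$, (6.9) shows that $F_{\lambda(U)}$ stochastically dominates $G_{q^*}$. This proves sufficiency. For necessity, use (6.12) with $p=\xi$ and $M^{(j)}=M$. Each of these models has $q^*=M$, and $F_{\lambda_j(U)}$ converges weakly to $G_M$.

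(ii) Both rules are continuous and monotone. By (i), the first is valid if and only if

$$\xi H(M,M)+(1-\xi)H(M,0)\ge\xi'\quad\text{for all }M>0.$$

The left-hand side decreases to $\xi/2$ as $M\to\infty$. The second rule is valid if and only if

$$2(1-\xi)\Phi\left(-\frac{M}{\kappa s}\right)\ge\xi P\left(|M+sZ|\le\frac M\kappa\right)\quad\text{for all }M>0.$$

If $\kappa\ge2$, the right-hand side is at most $\xi\Phi[-M/(2s)]$, and the inequality holds. If $\kappa<2$, then $1-1/\kappa<1/\kappa$, and the ratio of the left-hand side to the right tends to 0 as $M\to\infty$.

(iii) Choose $q^*<b_1<b_2<\max_{\mathcal S}|\lambda|$, and let $p_2=P(|\lambda(U)|\ge b_2)>0$. For every $t>0$ and $M\in(q^*,b_1)$,

$$G_M(t)-F_{\lambda(U)}(t)\ge p_2[H(t,b_2)-H(t,b_1)]-\xi[H(t,M)-H(t,q^*)].$$

By (6.9), the right-hand side is at least

$$(2/s)\,\phi(t/s)\sinh(tb_1/s^2)\left[p_2(b_2-b_1)e^{-b_2^2/(2s^2)}-\xi(M-q^*)\right].$$

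This is non-negative for all $t$ if $M$ is close enough to $q^*$. Then $F_{\lambda(U)}$ dominates $G_M$, and $T(F_{\lambda(U)})\ge T(G_M)\ge M>q^*$. Q.E.D.

*Proof of Theorem 3.7:* Let $\hat\Lambda$ have the distribution chosen in Step 3′. The distribution of $\check a|\ell(U)|$ is a candidate in that minimization. Lemma 6.2 and the triangle inequality therefore give

$$\sup_t|F_{\hat\Lambda}(t)-F_{\check a\ell(U)}(t)|\to^p0.\tag{6.14}$$

Now let $a_j\to a<\infty$ be non-negative constants, and let $\Lambda_j\ge0$ satisfy $\sup_t|F_{\Lambda_j}(t)-F_{a_j\ell(U)}(t)|\to0$. For every real $y$,

$$e^{-s^2y^2/2}E\cos(y\Lambda_j)=E\cos(y|\Lambda_j+sZ|)\to e^{-s^2y^2/2}E\cos[ya\ell(U)].$$

Apply Lévy's continuity theorem to the variables with random signs attached. It follows that $\Lambda_j\to^da|\ell(U)|$. The limit has the unique upper $\xi$ quantile $aq_\xi$, so the upper $\xi$ quantiles of $\Lambda_j$ converge to $aq_\xi$.

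Since $\check a=O_p(1)$, this fact, (6.14), and a subsequence argument give $\hat Q_D-\check aq_\xi\to^p0$. Also, $\check a-a_{\hat h}\to^p0$. The coverage statements follow from Lemma 6.3 with $q=q_\xi$ and from the remark after the proof of Theorem 3.2. Q.E.D.
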